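\documentclass[11pt,leqno]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[shortlabels]{enumitem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\esssup}{ess\,sup}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\title[Topology and completion of the sliced Wasserstein space]{Topology and completion of the sliced Wasserstein space over an infinite dimensional Hilbert space}
\author{Claude}
\date{Autonomous unpublished manuscript}

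\begin{document}

\begin{abstract}
We determine the topology and the completion of the sliced Wasserstein space that Han built over a separable Hilbert space $X$ from a Gaussian surface measure. With no uniform bound on moments, sliced convergence in $\cP_p(X)$ is equivalent to Wasserstein convergence on the larger Hilbert space $H$ normed by the Gaussian covariance. The completion is $\cP_p(H)$, and there the two topologies differ exactly at the laws which contain white noise. When the directions are drawn from any nondegenerate centered log-concave measure instead, the two topologies agree everywhere. We also give necessary and sufficient tail conditions for a range of rates of empirical approximation.
\end{abstract}

\maketitle

\section{Introduction}

Let $X$ be a separable real Hilbert space and let $p\in[1,\infty)$. We write $\cP_p(X)$ for the Borel probability measures with $M_p(\mu)=\int\|x\|^p\dd\mu<\infty$, and $W_p$ for the Wasserstein distance. A probability measure $\sigma$ on the directions $\theta\in X$ defines the sliced Wasserstein distance
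\begin{equation}\label{eq:sw}
SW_p(\mu,\nu)=\left(\int W_p^p(\hat\mu_\theta,\hat\nu_\theta)\dd\sigma(\theta)\right)^{1/p},
\end{equation}
where $\hat\mu_\theta$ is the image of $\mu$ under $x\mapsto\ip x\theta$. When $X=\R^d$ and $\sigma$ is uniform on the sphere, this distance is complete and has the same topology as $W_p$, see~\cite{BG} and~\cite[Theorem 2.1]{Wang}.

Han~\cite{Han} introduced~\eqref{eq:sw} in infinite dimensions, the principal example of $\sigma$ being the normalized surface measure of a Gaussian measure $\gamma$ on the unit sphere. Theorem 3.4 of~\cite{Han} asserts that $SW_p(\mu_n,\mu)\to0$ and $\sup_nM_p(\mu_n)<\infty$ imply narrow convergence. Its proof gives convergence of characteristic functions. The passage from there to narrow convergence was questioned by Piening and Beinert~\cite[Appendix B.2]{PB}, and for the norm topology it fails, see Example~\ref{ex:basis}. The strongest result we know of is due to Wang~\cite[Theorem 2.1]{Wang} and holds for every $\sigma$ with full support on the sphere. If the laws of $\|x\|$ under $\mu_n$ are tight, then sliced convergence is equivalent to convergence of finite dimensional distributions plus a uniform integrability condition. Moreover, Cauchy sequences with bounded $p$-moments converge. Wang shows that both statements fail without these bounds. Thus they identify neither the topology nor the completion.

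We identify both. Let $Q$ be the covariance of $\gamma$ and let $H$ be the completion of $X$ for the norm $\|Q^{1/2}x\|$. Our main result, Theorem~\ref{thm:surface}, states that for Han's distance and all $\mu_n,\mu\in\cP_p(X)$,
\begin{equation}\label{eq:main}
SW_p(\mu_n,\mu)\to0\quad\Longleftrightarrow\quad W_p^H(\mu_n,\mu)\to0,
\end{equation}
where $W_p^H$ is the Wasserstein distance of $H$. It also states that the completion is $\cP_p(H)$, and that on the completion~\eqref{eq:main} fails exactly when $\mu$ contains white noise. The equivalence is not special to Gaussians. Theorem~\ref{thm:logconcave} proves it on all of $\cP_p(H)$ when $\sigma$ is any nondegenerate centered log-concave measure on $X$. Some assumption beyond full support is needed, by Example~\ref{ex:atomic}.

The proofs rest on one observation: the part of a random vector that tends to zero weakly but not strongly reappears in its projections as a noise that does not depend on the direction. This is related to the Gaussian behaviour of typical projections~\cite{Sud,DF,DZ}, to the Dovbysh--Sudakov representation~\cite{DS}, and to R\'enyi's notion of mixing~\cite{Ren}. For log-concave measures we deduce it from Klartag's Poincar\'e inequality~\cite{Kla}.

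The norm of $H$ also governs empirical approximation. Theorem 4.1 of~\cite{Han} gives the rate $n^{-1/(2p)}$ when $M_s(\mu)<\infty$ for some $s>2p$. That exponent cannot be improved in general. Theorem~\ref{thm:empirical} weakens the hypothesis, gives the order of the error for every $\mu$ and $n$ when $p=1$, characterizes the measures that attain each slower polynomial rate, and computes the limiting constant when $p>1$.

In Section~\ref{sec:def} we extend the distance to $\cP_p(H)$. Section~\ref{sec:conv} treats convergence and completion, and Section~\ref{sec:emp} treats empirical measures.

\subsection{Notation}
From now on $X$ is infinite dimensional and $\gamma$ is a centered log-concave probability measure on $X$ with injective covariance $Q$. We use the following facts from~\cite{Bor}. Log-concavity is preserved by linear images and narrow limits, and can be checked on finite dimensional marginals. A log-concave measure has convex support and moments of all orders, and on linear functionals its $L^r$ norms, $1\le r<\infty$, are equivalent to the $L^2$ norm with constants depending only on $r$.

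Take an orthonormal basis with $Qe_i=\lambda_i^2e_i$, where $\lambda_i>0$ and $\sum\lambda_i^2<\infty$. We identify $X$ with $\ell^2$, so that
\[
H=\Big\{x\in\R^{\mathbb N}:\ \|x\|_H^2=\sum_i\lambda_i^2x_i^2<\infty\Big\}.
\]
The inner product of $H$ is $(\cdot,\cdot)_H$, and $S$ is the unit sphere of $X$. We consider two choices of $\sigma$.
\begin{itemize}
\item[(S)] $\gamma$ is Gaussian and $\sigma=\gamma_S/\gamma_S(S)$, where $\gamma_S$ is the surface measure of $\gamma$ on $S$.
\item[(L)] $\gamma$ is any measure as above and $\sigma=\gamma$.
\end{itemize}
Case (S) is the construction of~\cite{Han}, and case (L) includes the Gaussian slicing of~\cite{PB}. By homogeneity, case (L) is also a slicing over $S$, by the radial projection of $\|\theta\|^p\dd\gamma$. A statement that names neither case holds in both. We write $\cL$ for the law of a random element and $\rightharpoonup$ for weak convergence in a Hilbert space.

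\section{Sliced Wasserstein distance on $\cP_p(H)$}\label{sec:def}

This section proves three properties shared by cases (S) and (L), and uses them to extend~\eqref{eq:sw}.

\subsection{Disintegration of the surface measure}
In case (S), the surface measure is determined by
\[
\int f\dd\gamma_S=\lim_{\epsilon\to0}\frac1{2\epsilon}\int_{|\|\theta\|-1|\le\epsilon}f\dd\gamma
\]
for bounded uniformly continuous $f$. Fix $d\ge3$. Split $\theta=(\theta',\theta'')$ into its first $d$ coordinates and the rest, write $\gamma=\gamma'\otimes\gamma''$, and let $g$ be the density of $\gamma'$. Use polar coordinates $\theta'=r\omega$ and substitute $R^2=r^2+\|\theta''\|^2$, so that $r^{d-1}\dd r=r^{d-2}R\dd R$. Dominated convergence gives
\[
\int f\dd\gamma_S=\int_{\|\theta''\|<1}r^{d-2}\int_{\mathbb S^{d-1}}f(r\omega,\theta'')\,g(r\omega)\dd\omega\dd\gamma''(\theta''),
\qquad r=\sqrt{1-\|\theta''\|^2}.
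\]
Hence, under $\sigma$, the vector $\theta''$ has a \emph{bounded} density $w_d$ with respect to $\gamma''$, which is positive on the open unit ball. Given $\theta''$, the law of $\theta'$ has full support in the sphere of radius $r$.

\subsection{Projections of vectors in $H$}

\begin{lemma}\label{lem:mom}
There is $c>0$, and for each $r\in[1,\infty)$ there is $C_r<\infty$, such that for all $x\in X$,
\[
c\|x\|_H\le\|\ip x\cdot\|_{L^r(\sigma)}\le C_r\|x\|_H.
\]
\end{lemma}

\begin{proof}
In case (L) the $L^2$ norm equals $\|x\|_H$, and the others are equivalent to it. In case (S) take $d=3$. The upper bound follows from $|\ip{x'}{\theta'}|\le\|x'\|\le C\|x\|_H$ and the boundedness of $w_3$. Since $\sigma$ is invariant under sign changes of coordinates, $\int\ip x\theta^2\dd\sigma=\sum x_i^2\int\theta_i^2\dd\sigma$. The numbers $\lambda_i^{-2}\int\theta_i^2\dd\sigma$ are positive. They tend to $1$, because $(\lambda_i^{-2}\theta_i^2-1)_{i>3}$ is a bounded orthogonal sequence in $L^2(\gamma'')$. This gives the lower bound for $r=2$. The inequality $\|f\|_2\le\|f\|_1^{1/3}\|f\|_4^{2/3}$ gives it for $r=1$, hence for all $r$.
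\end{proof}

So $x\mapsto\ip x\cdot$ extends to a linear map from $H$ to $L^r(\sigma)$ with the same bounds. We fix a jointly Borel version. Choose Borel maps $a_k:H\to X$ with $\|a_k(x)-x\|_H\le2^{-k}$. For $x\in H\setminus X$, set $\ip x\theta=\lim_k\ip{a_k(x)}\theta$ where the limit exists, and $0$ elsewhere. For each $x$ the limit exists $\sigma$-almost everywhere. By Fubini's theorem, linear identities between random vectors in $H$ pass to their projections for almost every $\theta$. In case (L), finitely many projections $\ip{y_j}\cdot$ always form a centered log-concave vector.

Let $\chi(y)=\int e^{i\ip y\theta}\dd\gamma$, extended continuously to $H$. If $\gamma$ is Gaussian, then $\chi(y)=e^{-\|y\|_H^2/2}$.

\begin{lemma}\label{lem:mix}
If $y_n\rightharpoonup0$ in $H$ and $b\in L^\infty(\sigma)$, then
\[
\int b(\theta)e^{i\ip{y_n}\theta}\dd\sigma-\chi(y_n)\int b\dd\sigma\to0.
\]
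\end{lemma}

\begin{proof}
\emph{Case (L).} Klartag's theorem~\cite{Kla} states that, for a log-concave vector $\xi$ in $\R^k$, $k\ge2$, and a smooth Lipschitz function $F$,
\[
\operatorname{Var}F(\xi)\le C\log k\;\|\operatorname{Cov}\xi\|_{\mathrm{op}}\;\E|\nabla F(\xi)|^2,
\]
with $C$ universal. Let $f$ be $\cos$ or $\sin$, and let $u_n$ be $f(\ip{y_n}\cdot)$ minus its mean. It suffices to show that $u_n\rightharpoonup0$ in $L^2(\gamma)$. Otherwise $\int u_nv\dd\gamma\ge\delta>0$ along a subsequence, for some real $v\in L^2(\gamma)$. Passing to a further subsequence, we may assume $|(y_i,y_j)_H|\le2^{-i-j}$ for $i\ne j$. The covariance of $\xi=(\ip{y_j}\cdot)_{j\le k}$ then has norm at most $A=1+\sup_n\|y_n\|_H^2$. With $F(t)=\frac1k\sum_jf(t_j)$ we obtain
\[
\delta^2\le\|v\|_2^2\,\Big\|\frac1k\sum_{j\le k}u_j\Big\|_2^2\le CA\|v\|_2^2\,\frac{\log k}k,
\]
which is false for large $k$.

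\emph{Case (S).} Take $d=3$. Since $y_n'\to0$, we may assume $y_n'=0$. The first integral then equals $\int w_3\,\E_\sigma[b\mid\theta'']\,e^{i\ip{y_n}\theta}\dd\gamma$, and case (L) applies.
\end{proof}

For a measure on $H$ the projections need not be continuous in $\theta$. The next lemma replaces continuity. Define $D\subset H^*$ as follows. In case (S), $D$ consists of the functionals $x\mapsto\sum h_ix_i$ with $h\in S$ finitely supported. In case (L), $D=H^*$ if $\gamma$ is Gaussian. Otherwise $D$ is the ball of radius $c/2$ about $0$, with $c$ from Lemma~\ref{lem:mom}.

\begin{lemma}\label{lem:supp}
Let $m$ be a Borel probability measure on $H$, let $\sigma(\Theta)=1$, and let $\ell\in D$. There are $\theta_k\in\Theta$ such that $\ip\cdot{\theta_k}\to\ell$ in $m$-measure.
\end{lemma}

\begin{proof}
Replacing $m$ by an equivalent measure, we may assume $\int\|x\|_H^2\dd m<\infty$. Then $\Phi(\theta)=\ip\cdot\theta$ is a random element of the separable Hilbert space $L^2(m)$. It suffices to show that $\ell$ lies in the support $K$ of its law.

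\emph{Case (L).} For $a\in L^2(m)$ put $x_a=\int a(x)\,x\dd m\in H$. Then $(a,\Phi(\theta))_{L^2(m)}=\ip{x_a}\theta$ almost everywhere. So the law of $\Phi$ is log-concave, and $K$ is closed and convex. As $\ip{x_a}\cdot$ is centered,
\[
\sup_{f\in K}(a,f)_{L^2(m)}=\esssup_\theta\ip{x_a}\theta\ge\tfrac12\|\ip{x_a}\cdot\|_{L^1(\gamma)}\ge\tfrac c2\|x_a\|_H.
\]
If $\gamma$ is Gaussian, this supremum is infinite unless $x_a=0$. In either situation it is at least $\ell(x_a)=(a,\ell)_{L^2(m)}$. The Hahn--Banach theorem gives $\ell\in K$.

\emph{Case (S).} Let $\ell$ come from $h$, let $\epsilon\in(0,1)$, and take $d\ge3$ with $h\in\R^d$. Write $\Phi(\theta)=\Phi'(\theta')+\Phi''(\theta'')$, where $\Phi':\R^d\to L^2(m)$ is linear and $\Phi'(h)=\ell$. For large $d$,
\[
\int\big(\|\theta''\|^2+\|\Phi''(\theta'')\|_{L^2(m)}^2\big)\dd\gamma''=\sum_{i>d}\lambda_i^2\Big(1+\int x_i^2\dd m\Big)<\epsilon^2.
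\]
The integrand is therefore below $\epsilon^2$ with positive $\gamma''$-probability, hence with positive $\sigma$-probability. Given such a $\theta''$, we have $1-r\le\epsilon^2$, and $\|\Phi'(\theta')-r\ell\|_{L^2(m)}<\epsilon$ with positive conditional probability. Thus $\|\Phi-\ell\|_{L^2(m)}\le2\epsilon+\epsilon^2\|\ell\|_{L^2(m)}$ with positive probability, and $\epsilon$ is arbitrary.
\end{proof}

\subsection{The extended distance}
Let $\cM$ be the space of measurable families $\rho=(\rho_\theta)$ of probability measures on $\R$ with $\iint|t|^p\dd\rho_\theta\dd\sigma<\infty$, modulo $\sigma$-null sets. Give it the distance $(\int W_p^p(\rho_\theta,\rho'_\theta)\dd\sigma)^{1/p}$. Quantile functions identify $\cM$ with a closed subset of $L^p(\sigma\otimes\mathrm du)$, so $\cM$ is complete.

\begin{definition}
For $\mu\in\cP_p(H)$, let $\hat\mu\in\cM$ be the family of images $\hat\mu_\theta$ of $\mu$ under $\ip\cdot\theta$. We let $SW_p(\mu,\nu)$ be the distance between $\hat\mu$ and $\hat\nu$ in $\cM$.
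\end{definition}

On $\cP_p(X)$ this is~\eqref{eq:sw}. Definiteness is a Cram\'er--Wold theorem for almost every direction. For measures on $X$ itself and Gaussian directions, compare~\cite{CFR}.

\begin{theorem}\label{thm:metric}
$SW_p$ is a distance on $\cP_p(H)$. It satisfies $SW_p\le C_pW_p^H$, and $\cP_p(X)$ is dense.
\end{theorem}

\begin{proof}
Project a coupling and apply Lemma~\ref{lem:mom} to get the inequality. Truncation of coordinates then gives density. Suppose $\hat\mu_\theta=\hat\nu_\theta$ almost everywhere. Lemma~\ref{lem:supp} with $m=(\mu+\nu)/2$ gives $\ell_\#\mu=\ell_\#\nu$ for $\ell\in D$. Every finite linear combination of coordinates is a multiple of such an $\ell$, so $\mu=\nu$.
\end{proof}

\section{Convergence of measures and completion of $\cP_p(X)$}\label{sec:conv}

Let $G=(G_i)_{i\ge1}$ be a sequence of independent standard Gaussian variables, that is, the white noise of $X$. It is a Gaussian vector in $H$, since $\E\|G\|_H^2=\sum\lambda_i^2$. Let $Z$ be a standard Gaussian variable. Below, $(Y,T)$ is a random element of $H\times[0,\infty)$, and $G$ and $Z$ are always independent of it.

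\begin{definition}
A measure $\mu\in\cP_p(H)$ \emph{contains white noise} if $\mu=\cL(Y+TG)$ for some $(Y,T)$ with $\PP(T>0)>0$.
\end{definition}

\begin{theorem}\label{thm:surface}
In case \textup{(S)} the following hold.
\begin{enumerate}[\upshape(a)]
\item If $\mu\in\cP_p(X)$, then~\eqref{eq:main} holds for every sequence $(\mu_n)$ in $\cP_p(H)$.
\item $(\cP_p(H),SW_p)$ is complete, so it is the completion of $(\cP_p(X),SW_p)$.
\item Let $\mu\in\cP_p(H)$. Then~\eqref{eq:main} holds for every sequence in $\cP_p(H)$ if and only if $\mu$ does not contain white noise.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:logconcave}
In case \textup{(L)}, the equivalence~\eqref{eq:main} holds for all $\mu_n,\mu\in\cP_p(H)$. If moreover $\gamma$ is Gaussian, then
\[
\cL(Y,T)\longmapsto\big(\cL(\ip Y\theta+TZ)\big)_\theta
\]
is a bijection from $\cP_p(H\times[0,\infty))$ onto the completion of $(\cP_p(X),SW_p)$ in $\cM$.
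\end{theorem}

In particular $\cP_p(H)$ is complete for the surface measure of a Gaussian, and incomplete for the Gaussian itself. Both proofs start from a description of the possible limits.

\begin{lemma}\label{lem:limit}
Let $\mu_n\in\cP_p(H)$ and $\hat\mu_n\to\rho$ in $\cM$. Along a subsequence there are $Y_n\sim\mu_n$ and $(Y,T)$, on one probability space, such that $\E(\|Y\|_H^p+T^p)<\infty$ and the following hold.
\begin{enumerate}[\upshape(i)]
\item Almost surely $Y_n\rightharpoonup Y$ in $H$ and $\|Y_n-Y\|_H\to T$.
\item If $T=0$ almost surely, then $W_p^H(\mu_n,\cL(Y))\to0$.
\item If $t\in\R$ and $\kappa$ is a weak subsequential limit of $\chi(t(Y_n-Y))$ in $L^2(\PP)$, then
\[
\int e^{its}\dd\rho_\theta(s)=\E\big[\kappa\,e^{it\ip Y\theta}\big]\quad\text{for almost every }\theta.
\]
\item If $\gamma$ is Gaussian, then $\rho_\theta=\cL(\ip Y\theta+TZ)$ for almost every $\theta$.
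\end{enumerate}
\end{lemma}

\begin{proof}
The law of $\ip x\theta$ under $\mu_n\otimes\sigma$ is $\int(\hat\mu_n)_\theta\dd\sigma$. These laws converge in $W_p$, by convexity of $W_p^p$. So $|\ip x\theta|^p$ is uniformly integrable under the measures $\mu_n\otimes\sigma$. By Lemma~\ref{lem:mom},
\[
c^p\int_{\|x\|_H>A}\|x\|_H^p\dd\mu_n\le\iint_{\|x\|_H>A}|\ip x\theta|^p\dd\mu_n\dd\sigma .
\]
Taking $A=0$ bounds the $p$-moments in $H$, so $\sup_n\mu_n(\|x\|_H>A)\to0$ as $A\to\infty$. The same inequality now shows that $\|x\|_H^p$ is uniformly integrable under the $\mu_n$.

The laws of $(x,\|x\|_H)$ are thus tight in the Polish space $\R^{\mathbb N}\times\R$. By the theorems of Prokhorov and Skorokhod, along a subsequence there are $Y_n\sim\mu_n$ with $(Y_n,\|Y_n\|_H)\to(Y,R)$ almost surely in that space. A bounded sequence in $H$ which converges coordinatewise converges weakly. This gives (i) with $T^2=R^2-\|Y\|_H^2$, and $\E R^p<\infty$ by Fatou's lemma. Uniform integrability gives (ii).

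Let $b\in L^\infty(\sigma)$. At almost every sample point, Lemma~\ref{lem:mix} applies to $y_n=t(Y_n-Y)$ and the function $b\,e^{it\ip Y\cdot}$. It gives
\[
\int b\,e^{it\ip{Y_n}\theta}\dd\sigma-\chi(t(Y_n-Y))\int b\,e^{it\ip Y\theta}\dd\sigma\to0 .
\]
All terms are bounded, so we may take expectations and pass to the limit:
\[
\int b(\theta)\int e^{its}\dd\rho_\theta(s)\dd\sigma=\int b(\theta)\,\E\big[\kappa\,e^{it\ip Y\theta}\big]\dd\sigma .
\]
As $b$ is arbitrary, (iii) follows. If $\gamma$ is Gaussian, then $\kappa=e^{-t^2T^2/2}$. Applying (iii) to all rational $t$ and using continuity in $t$ gives (iv).
\end{proof}

Conversely, every family of the form (iv) is a limit.

\begin{lemma}\label{lem:converse}
Let $\gamma$ be Gaussian and $\E(\|Y\|_H^p+T^p)<\infty$. Put
\[
V_n=\frac1{\sqrt n}\sum_{i\le n}\frac{G_i}{\lambda_i}e_i,\qquad\mu_n=\cL(Y+TV_n).
\]
Then $\hat\mu_n\to(\cL(\ip Y\theta+TZ))_\theta$ in $\cM$. If $\PP(T>0)>0$, then $(\mu_n)$ has no narrow limit on $H$.
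\end{lemma}

\begin{proof}
The variable $\ip{V_n}\theta$ is centered Gaussian with variance $s_n(\theta)^2=\frac1n\sum_{i\le n}\theta_i^2/\lambda_i^2$. By the law of large numbers, and the boundedness of $w_3$ in case (S), $s_n\to1$ in $L^p(\sigma)$. The distance in $\cM$ is at most $\|TZ\|_{L^p}\|s_n-1\|_{L^p(\sigma)}$, which proves the first claim.

Since $V_n\to0$ coordinatewise, the only possible narrow limit is $\cL(Y)$. But $\|V_n\|_H\to1$ and $(Y,V_n)_H\to0$ in probability. So $\|Y+TV_n\|_H^2\to\|Y\|_H^2+T^2$ in probability, and this limit has the law of $\|Y\|_H^2$ only if $T=0$ almost surely.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:surface}]
For almost every $\theta$, the variable $\ip G\theta=\sum G_i\theta_i$ is centered Gaussian with variance $\|\theta\|^2=1$. Hence
\begin{equation}\label{eq:absorb}
\cL(\ip Y\theta+TZ)=\hat\nu_\theta,\qquad\text{where }\nu=\cL(Y+TG).
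\end{equation}

(b) If $(\mu_n)$ is Cauchy, then $\hat\mu_n$ converges to some $\rho\in\cM$. By Lemma~\ref{lem:limit}(iv) and~\eqref{eq:absorb}, $\rho=\hat\nu$ with $\nu\in\cP_p(H)$. Density was proved in Theorem~\ref{thm:metric}.

(c) Convergence in $W_p^H$ always implies convergence in $SW_p$. Suppose that $SW_p(\mu_n,\mu)\to0$ and that $\mu$ does not contain white noise. Apply Lemma~\ref{lem:limit} to an arbitrary subsequence. By~\eqref{eq:absorb} and Theorem~\ref{thm:metric}, $\mu=\cL(Y+TG)$. So $T=0$ and $\mu=\cL(Y)$. By Lemma~\ref{lem:limit}(ii), a further subsequence tends to $\mu$ in $W_p^H$. Hence the whole sequence does.

Conversely, let $\mu=\cL(Y+TG)$ with $\PP(T>0)>0$. The vector $Y-TG$ also has law $\mu$. So $Y$ and $TG$ have finite $p$-moments, and by independence so does $T$. The sequence of Lemma~\ref{lem:converse} tends to $\mu$ in $SW_p$, by~\eqref{eq:absorb}, but not in $W_p^H$.

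(a) For $y\in H$ and $t>0$, the events $\{|y_i+tG_i|\ge t\}$ are independent and have probability at least $\PP(G_1\ge1)$. Almost surely infinitely many occur, so $y+tG\notin X$. Thus a measure carried by $X$ does not contain white noise, and (c) applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:logconcave}]
Let $SW_p(\mu_n,\mu)\to0$, and apply Lemma~\ref{lem:limit} to an arbitrary subsequence. For $t$ and $\kappa$ as in (iii),
\[
\int e^{it\ip x\theta}\dd\mu(x)=\E\big[\kappa\,e^{it\ip Y\theta}\big]
\]
for all $\theta$ in a set $\Theta$ of full measure. Lemma~\ref{lem:supp}, with $\ell=0$ and $m=(\mu+\cL(Y))/2$, turns this identity into $1=\E\kappa$. This holds for every weak subsequential limit $\kappa$, so $\E\chi(t(Y_n-Y))\to1$ for every $t$. That is, $\ip{Y_n-Y}\theta\to0$ in $\PP\otimes\gamma$-probability.

By Lemma~\ref{lem:mom} and the Paley--Zygmund inequality, there is $c'>0$ with $\gamma(|\ip y\cdot|\ge c'\|y\|_H)\ge c'$ for all $y\in H$. Therefore $\|Y_n-Y\|_H\to0$ in probability, and $T=0$. By Lemma~\ref{lem:limit}(ii) the extracted subsequence converges in $W_p^H$, and by Theorem~\ref{thm:metric} its limit is $\mu$. This proves~\eqref{eq:main}.

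Now let $\gamma$ be Gaussian. By Lemmas~\ref{lem:limit} and~\ref{lem:converse} and the density of $\cP_p(X)$, the image of the stated map is the completion. Suppose two laws on $H\times[0,\infty)$ have the same image. Apply Lemma~\ref{lem:supp}, where now $D=H^*$, to the average of their first marginals. It shows that $\E\exp(it\ell(Y)-t^2T^2/2)$ is the same for both laws, for all $\ell\in H^*$ and $t>0$. Replacing $\ell$ by $\ell/t$, the two Fourier--Laplace transforms of $(Y,T^2)$ agree. So the laws agree.
\end{proof}

We can now say exactly what must be added to sliced convergence to obtain convergence on $X$.

\begin{corollary}\label{cor:norm}
Let $\mu_n,\mu\in\cP_p(X)$ and $SW_p(\mu_n,\mu)\to0$. Then $\mu_n\to\mu$ narrowly on $X$ if and only if the law of $\|x\|$ under $\mu_n$ tends narrowly to its law under $\mu$. Moreover, $W_p(\mu_n,\mu)\to0$ if and only if $\limsup_nM_p(\mu_n)\le M_p(\mu)$.
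\end{corollary}

\begin{proof}
Both conditions are clearly necessary. Under either one, and by~\eqref{eq:main}, the laws of $(x,\|x\|)$ are tight in $H\times\R$. So every subsequence has a further one along which $(Y_n,\|Y_n\|)\to(Y,R)$ almost surely, with $Y_n\sim\mu_n$ and $Y\sim\mu$. Then $Y_n\rightharpoonup Y$ in $X$ and $\|Y\|\le R$. Either condition gives $\E R^p\le\E\|Y\|^p$. Hence $R=\|Y\|$ and $\|Y_n-Y\|\to0$ almost surely, which proves narrow convergence. Under the second condition the $p$-moments converge too, so $W_p(\mu_n,\mu)\to0$.
\end{proof}

\begin{example}\label{ex:basis}
A bound on the moments is not enough. For any probability measure $\sigma$ on $S$, dominated convergence gives $SW_p^p(\delta_{e_n},\delta_0)=\int|\ip{e_n}\theta|^p\dd\sigma\to0$, and $M_p(\delta_{e_n})=1$. The test function $\min\{1,\|x\|\}$ shows that $\delta_{e_n}$ does not tend narrowly to $\delta_0$. So~\cite[Theorem 3.4]{Han} does not hold as stated.
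\end{example}

\begin{example}\label{ex:atomic}
For a general $\sigma$ of full support, sliced convergence need not be Wasserstein convergence for any metric on $X$. Let $(\theta_j)$ be linearly independent and dense in $S$. Choose $v$ with $\ip v{\theta_1}=\ip v{\theta_2}=1$. Choose $v_n$ with $\ip{v_n}{\theta_1}=-1$ and $\ip{v_n}{\theta_j}=\ip v{\theta_j}$ for $2\le j\le n$. Let $\sigma=\sum a_j\delta_{\theta_j}$, with $a_j$ proportional to $2^{-j}(1+\max_{n\le j}\|v_n-v\|)^{-p}$. Then
\[
SW_p^p\Big(\frac{\delta_{v_n}+\delta_{-v_n}}2,\frac{\delta_v+\delta_{-v}}2\Big)\le\sum_{j>n}a_j\|v_n-v\|^p\to0 .
\]
For a Wasserstein distance, this would force a subsequence of $\delta_{v_n}$ to tend to $\delta_v$ or $\delta_{-v}$. But $SW_p^p(\delta_{v_n},\delta_{\pm v})\ge\min\{a_1,a_2\}$ for all $n\ge2$.
\end{example}

\section{Rates of approximation by empirical measures}\label{sec:emp}

Let $\mu^n$ be the empirical measure of $n$ independent samples from $\mu$. For a real random variable $V$, set
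\[
[V]_n=\int_0^\infty\phi_n\big(\PP(|V|>t)\big)\dd t,\qquad\phi_n(u)=\min\{u,\sqrt{u/n}\}.
\]
A \emph{gap} of a probability measure $\rho$ on $\R$ is a bounded component $I$ of the complement of its support. On $I$ the distribution function has a constant value $u_I$. Put $\Gamma_p(\rho)=\sum_I|I|^p\sqrt{u_I(1-u_I)}$.

\begin{theorem}\label{thm:empirical}
Let $Y\sim\mu\in\cP_p(H)$, $R=\|Y-\E Y\|_H$, and $J_p=\int_0^\infty t^{p-1}\sqrt{\PP(R>t)}\dd t$.
\begin{enumerate}[\upshape(a)]
\item For all $n$, with $C$ depending only on $p$ and $\sigma$, and only on $p$ in case \textup{(L)},
\[
\E SW_p^p(\mu^n,\mu)\le C[R^p]_n,\qquad\E SW_1(\mu^n,\mu)\ge C^{-1}[R]_n .
\]
Thus $J_p<\infty$ implies $\E SW_p(\mu^n,\mu)=O(n^{-1/(2p)})$, and for $p=1$ the converse holds.
\item Let $p<s<2p$. The following are equivalent:
\begin{enumerate}[\upshape(i)]
\item $\sup_{t>0}t^s\,\PP(R>t)<\infty$;
\item $\E SW_p(\mu^n,\mu)=O(n^{1/s-1/p})$;
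\item $SW_p(\nu_n,\mu)=O(n^{1/s-1/p})$ for some measures $\nu_n=\frac1n\sum_{j\le n}\delta_{x_{n,j}}$ with $x_{n,j}\in H$.
\end{enumerate}
The implications \textup{(ii)}$\Rightarrow$\textup{(iii)}$\Rightarrow$\textup{(i)} hold for every $s>p$.
\item If $p>1$ and $J_p<\infty$, then
\[
\lim_{n\to\infty}\sqrt n\,\E SW_p^p(\mu^n,\mu)=\sqrt{\frac2\pi}\int\Gamma_p(\hat\mu_\theta)\dd\sigma(\theta).
\]
\end{enumerate}
\end{theorem}

The function $\phi_n$ is increasing, concave and subadditive, and $\phi_n(au)\le\max\{a,\sqrt a\}\phi_n(u)$. We need the following one dimensional estimates. They are essentially contained in~\cite{BL}, and we include the short argument.

\begin{lemma}\label{lem:line}
If $\zeta\sim\rho\in\cP_p(\R)$, then $\E W_p^p(\rho^n,\rho)\le2^{p+1}[|\zeta|^p]_n$ and $\E W_1(\rho^n,\rho)\ge\frac18[\zeta-\E\zeta]_n$.
\end{lemma}

\begin{proof}
Let $F$ and $F_n$ be the distribution functions of $\rho$ and $\rho^n$. A centered binomial variable $B$ with variance $v$ satisfies $\E|B|\le\min\{2v,\sqrt v\}$ and $\E B^4\le3v^2+v$. By H\"older's inequality, $\E|B|\ge v/\sqrt{3v+1}\ge\frac12\min\{v,\sqrt v\}$. Since $W_1(\rho^n,\rho)=\int|F_n-F|$,
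\[
\frac12\int_\R\phi_n(F(1-F))\le\E W_1(\rho^n,\rho)\le2\int_\R\phi_n(F(1-F))\le4[\zeta]_n .
\]
The increasing function $\psi(t)=t|t|^{p-1}$ satisfies $|a-b|^p\le2^{p-1}|\psi(a)-\psi(b)|$. The monotone coupling and the last display, applied to $\psi(\zeta)$, give the first claim.

Let $m$ be a median of $\zeta$. Since $F(1-F)\ge\frac12\min\{F,1-F\}$, the left side of the display is at least $\frac14[\zeta-m]_n$. Finally, $\phi_n(u)\ge u\phi_n(1)$ on $[0,1]$, so
\[
[\zeta-\E\zeta]_n\le[\zeta-m]_n+\phi_n(1)\,\E|\zeta-m|\le2[\zeta-m]_n.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:empirical}]
By translation we may assume $\E Y=0$.

(a) Lemma~\ref{lem:mom} with $r=4p$ gives $\sigma(|\ip y\cdot|^p>t)\le C(\|y\|_H^p/t)^4$. Splitting according to the dyadic size of $R^p/t$, we get
\[
\int\PP(|\ip Y\theta|^p>t)\dd\sigma\le C\sum_{k\ge0}16^{-k}\,\PP(R^p>2^{-k}t).
\]
Apply $\phi_n$, use Jensen's inequality on the left and subadditivity on the right, and integrate in $t$:
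\begin{equation}\label{eq:average}
\int[|\ip Y\theta|^p]_n\dd\sigma\le C\sum_{k\ge0}4^{-k}2^k[R^p]_n=2C[R^p]_n .
\end{equation}
With Lemma~\ref{lem:line}, this is the upper bound.

For the lower bound, enlarge the probability space so that $R$ is a nonincreasing function of a variable $U$ uniform on $(0,1)$. As $\phi_n'$ is nonincreasing, $\E[\mathbf 1_A\phi_n'(U)]\le\phi_n(\PP(A))$ for every event $A$, with equality for $A=\{R>t\}$. Hence $[V]_n\ge\E[|V|\phi_n'(U)]$ for every $V$, with equality for $V=R$. By Lemma~\ref{lem:mom},
\[
\int[\ip Y\theta]_n\dd\sigma\ge\E\Big[\phi_n'(U)\int|\ip Y\theta|\dd\sigma\Big]\ge c\,[R]_n .
\]
Since $\E\ip Y\theta=0$ for almost every $\theta$, Lemma~\ref{lem:line} gives the lower bound. The last assertion follows from Jensen's inequality and $\sqrt n\,[R^p]_n\uparrow pJ_p$.

(b) Under (i), $\PP(R^p>t)\le At^{-s/p}$ for some $A$. Splitting the integral at $t=n^{p/s}$ gives $[R^p]_n=O(n^{p/s-1})$, hence (ii). Clearly (ii) implies (iii).

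Assume (iii), for any $s>p$. If $\rho\in\cP_p(\R)$ has quantile function $q$, put $K_u(\rho)=\sup_{|A|=u}\|q\mathbf 1_A\|_{L^p(0,1)}$. This functional is $1$-Lipschitz for $W_p$. If $\rho=\frac1n\sum_{j\le n}\delta_{t_j}$ and $u\le1/n$, then $K_u(\rho)=u^{1/p}\max_j|t_j|$. Comparing $\hat\mu_\theta$ with $(\hat\nu_n)_\theta$, we find that $k(u)=\|K_u(\hat\mu_\theta)\|_{L^p(\sigma)}$ satisfies
\[
k\Big(\frac1{2n}\Big)\le2^{-1/p}\,k\Big(\frac1n\Big)+2SW_p(\nu_n,\mu).
\]
Iterate along $n=2^j$. Since $k$ is nondecreasing, $k(1)<\infty$ and $1/p-1/s<1/p$, we obtain $k(u)\le A'u^{1/p-1/s}$ for some $A'$. With $u=\PP(R>t)$, Lemma~\ref{lem:mom} gives
\[
c^pt^pu\le\int\E\big[|\ip Y\theta|^p\mathbf 1_{R>t}\big]\dd\sigma\le k(u)^p\le(A')^pu^{1-p/s},
\]
which is (i).

(c) Let $F$ and $F_n$ be the distribution functions of $\hat\mu_\theta$ and its empirical measure, and let $v=\sqrt{F(1-F)}$. As in~\cite{BL}, integrate the identity $(y-x)_+^p=p(p-1)\iint_{x\le a<b<y}(b-a)^{p-2}\dd a\dd b$ against the monotone coupling. This yields
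\[
\sqrt n\,\E W_p^p\big((\hat\mu_\theta)^n,\hat\mu_\theta\big)=p(p-1)\iint_{a<b}\Delta_n(a,b)\,(b-a)^{p-2}\dd a\dd b,
\]
where $\Delta_n(a,b)=\sqrt n\,\E[(F(a)-F_n(b))_++(F_n(a)-F(b))_+]$. If $F(a)<F(b)$, then $\Delta_n\to0$ by Chebyshev's inequality. If $F(a)=F(b)$, then $\Delta_n=\sqrt n\,\E|F_n(a)-F(a)|\to\sqrt{2/\pi}\,v(a)$. Inserting these pointwise limits on the right gives $\sqrt{2/\pi}\,\Gamma_p(\hat\mu_\theta)$.

It remains to dominate. By monotonicity, each positive part is at most $|F_n-F|$ evaluated at either $a$ or $b$. So $\Delta_n\le2\min\{v(a),v(b)\}$. Keeping the variable of larger modulus,
\[
\iint_{a<b}\min\{v(a),v(b)\}(b-a)^{p-2}\dd a\dd b\le\frac{2^{p-1}}{p-1}\int_\R|t|^{p-1}v(t)\dd t .
\]
Here $v(t)^2\le\PP(|\ip Y\theta|\ge|t|)$. Multiplying~\eqref{eq:average} by $\sqrt n$ and letting $n\to\infty$ shows that the $\sigma$-integral of the right side is at most a constant times $J_p$. Dominated convergence in $(\theta,a,b)$ finishes the proof.
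\end{proof}

\subsection{Comparison to earlier bounds}
The hypothesis of~\cite[Theorem 4.1]{Han} implies $J_p<\infty$, and is much stronger. For instance, choose indices $k_j$ with $\lambda_{k_j}\le2^{-j}$, and give the point $2^je_{k_j}$ mass proportional to $j^{-2}2^{-jp}$. The resulting $\mu\in\cP_p(X)$ has $M_s(\mu)=\infty$ for every $s>p$, yet $R$ is bounded. Part (c) shows that the order $n^{-1/2}$ of $\E SW_p^p$ is attained by a two-point measure. It also shows that $\E SW_p(\mu^n,\mu)=o(n^{-1/(2p)})$ when $p>1$, $J_p<\infty$ and $\mu\in\cP_p(X)$ has connected support, since the projections then have no gaps.

On $\R^d$, dimension-free bounds under moment or projected moment conditions were obtained in~\cite{Nad,MBW}. Tran~\cite{Tran} found the worst-case rates of the plug-in estimator over such classes, including the critical order $s=2p$. For $p=1$ and the larger max-sliced distance on a Hilbert space, the rate $n^{-1/2}$ under $2+\delta$ moments is due to Boedihardjo~\cite{Boe}. Upper bounds for $W_p$ under weak moments are in~\cite{DM}. The exponents in Theorem~\ref{thm:empirical} are therefore the known ones. What it adds are statements about each individual measure: the converses in (a) and (b), which involve only the scalar variable $R$, and the limit in (c). On the real line, the two-sided bound for $p=1$ is due to Bobkov and Ledoux~\cite{BL}, and the equivalence of (i) and (iii) to Bencheikh and Jourdain~\cite{BJ}.

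\end{document}
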